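# The least variable synaptic current over all receptor layouts in a thin-cleft multi-conductance model

Claude

*Autonomous unpublished manuscript*

## Abstract

The current evoked by a vesicle fluctuates because both the release site and the binding of glutamate are random. Taflia and Holcman found a size of the post-synaptic density that minimizes its coefficient of variation (CV). We ask how much more is gained when the $N$ receptors can be placed freely. We use a thin, simply connected cleft with an absorbing rim, point receptors with four irreversible binding steps, and glutamate in excess. In a circular cleft with a central active zone, the CV of a uniform centered disk stays bounded away from zero as $N$ grows.

When one layout must serve an interval of vesicle contents, the CV being measured at each content, we find the exact order of the optimum. It is $\log N/\sqrt N$ if a channel needs at least two glutamates to open. It is $N^{-1/3}$, for generic conductances, if one glutamate suffices. In the first case, reducing the release-site part of the CV to $\varepsilon$ costs a factor of order $\log^2(1/\varepsilon)$ in amplitude. For a single vesicle content the logarithms disappear, except at explicit resonant values.

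## Introduction

A vesicle can fuse anywhere in the active zone (AZ), and the glutamate that reaches an AMPA receptor depends on where it fused. Averaging over many receptors reduces binding noise. It need not reduce the variability due to the release site, because that site is common to all receptors.

These sources of variability were separated by Monte Carlo simulation in [1], and the effects of receptor organization were simulated in [2, 3]. Signal statistics for saturating receptors were derived in [4]. The closest work to ours is that of Taflia and Holcman [5]. They combined diffusion in a thin cleft with a receptor whose conductance depends on the number of bound glutamates. Varying the radius of a uniform post-synaptic density (PSD), they found numerically that the CV has a minimum, and that the most reliable PSD does not give the largest current. They expected their conclusions on reliability to extend beyond disks. In a related design problem, Grebenkov and Kolokolnikov [6] found the trap density that makes a mean capture time independent of the starting point, for traps that do not saturate. We know of no earlier sharp bound on the CV over all receptor positions.

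Here we prove such bounds, in the limit of a thin cleft and abundant glutamate, and construct layouts that attain them up to constant factors. The construction starts from the hyperbolic area of the cleft, which looks the same from every release site. This distribution contains infinitely many receptors, but it carries a finite current precisely when one glutamate cannot open a channel. We then replace its infinite outer part by a few rings, and show that no other layout does this at a lower order of cost over a range of vesicle contents.

## Method: Theoretical model

### Glutamate exposure in a thin cleft

The cleft has height $h$ and a bounded, simply connected cross-section. As in [5], we average over the height and let the rim absorb. Suppose $N_g$ molecules with diffusion constant $D$ are released at $x$. Neglecting depletion by the receptors, the time integral of the concentration at $y$, multiplied by a binding constant $k_{\rm on}$, is the *exposure*

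$$U=s\,G(x,y),\qquad s=\frac{k_{\rm on}N_g}{2\pi Dh}.\tag{1}$$

Here $G$ is $2\pi$ times the Dirichlet Green function, and we call $s$ the *dose*. For $N_g=3000$, $k_{\rm on}=10^7\,{\rm M^{-1}s^{-1}}$, $h=20$ nm and $D=300\,\mu{\rm m^2/s}$, it is about $1.3$.

The release point $X$ has a bounded, compactly supported density that is bounded below on some disk. Since $G$ is conformally invariant, we may take the cleft to be the unit disk $\mathbb D$, with $|X|\le a<1$ and the density bounded below on $B=\{|x|<b\}$. Then

$$G=\log\frac1\rho,\qquad \rho(x,y)=\frac{|x-y|}{|1-\bar xy|}.\tag{2}$$

### The response of one receptor

A receptor holding $j<4$ glutamates binds another at rate $\lambda_jk_{\rm on}$ times the local concentration, where $\lambda_j>0$. Its final occupancy $K(U)$ is therefore a birth chain with rates $\lambda_j$, started at $0$ and run for time $U$. Given $X$, the receptors are independent. Equal rates give the rule of the Brownian simulations in [5], and $\lambda_j=4-j$ gives independent subunits. Unlike the semi-analytical formula of [5], we do not pool the bound molecules among receptors.

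The conductances satisfy $0=\gamma_0\le\gamma_1\le\dots\le\gamma_4$ and $\gamma_4>0$. The values used in [5] are $(\gamma_1,\dots,\gamma_4)=(0,4,10,13)$ pS. We set the driving voltage to one and write

$$g(U)=\mathbb E\,\gamma_{K(U)}=\sum_{j\ge1}g_jU^j,\qquad v(U)=\operatorname{Var}\gamma_{K(U)}.$$

### The mean and the CV of the current

A *layout* is a finite positive measure $n\neq0$ on $\mathbb D$, of mass $N$. Individual receptors correspond to $n=\sum_{i=1}^N\delta_{y_i}$. The mean current for release at $x$ is $F_n(s,x)=\int g(sG(x,y))\,dn(y)$. By the law of total variance,

$$\mathrm{CV}(n,s)^2=\frac{\mathbb E\int v(sG(X,y))\,dn(y)}{(\mathbb EF_n(s,X))^2}+\mathrm{CV}_{\rm pos}(n,s)^2,\qquad \mathrm{CV}_{\rm pos}^2=\frac{\operatorname{Var}F_n(s,X)}{(\mathbb EF_n(s,X))^2}.\tag{3}$$

For a compact set $S$ of doses, define

$$\mathrm{CV}_N(S)=\inf_{y_1,\dots,y_N}\ \max_{s\in S}\ \mathrm{CV}\Big(\sum_i\delta_{y_i},s\Big).$$

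One layout must thus serve every dose in $S$, but differences between doses are not counted as noise.

Constants $c,C>0$, including those implicit in $\asymp$, may depend on the release law, the rates, the conductances and $S$. They never depend on $n$, $N$ or $\varepsilon$.

## Results for the synaptic current

Tuning the radius of a uniform PSD cannot remove the release-site noise.

**Proposition 1.** *Let the cleft be circular, with release density bounded below near its center, and fix $s>0$. There is $c>0$ such that $\mathrm{CV}_{\rm pos}(n,s)\ge c$ for every layout with a radial non-increasing density, whatever its mass.*

Free placement does remove it, at a rate set by the first conductance level.

**Theorem 2.** *Let $S=[s_1,s_2]$ with $0<s_1<s_2$, and let $N\to\infty$.*

*(a) If $\gamma_1=0$, then*
$$\mathrm{CV}_N(S)\asymp \frac{\log N}{\sqrt N}.$$

*(b) If $\gamma_1>0$ and $k$ is the least integer $\ge2$ with $g_k\ne0$, then*
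$$\mathrm{CV}_N(S)\asymp N^{-(k-1)/(2k-1)}.$$
*This is $N^{-1/3}$ unless $\lambda_1(\gamma_2-\gamma_1)=\lambda_0\gamma_1$.*

The logarithm in (a) comes from a quantitative form of the conflict between amplitude and reliability observed in [5].

**Theorem 3.** *Let $\gamma_1=0$, let $S$ be as in Theorem 2, and let $0<\varepsilon\le\frac12$. Among layouts with $\mathrm{CV}_{\rm pos}(n,s)\le\varepsilon$ for all $s\in S$, the supremum of the mean current per receptor, at any dose in $S$, is $\asymp1/\log^2(1/\varepsilon)$.*

A layout attaining this order is explicit. Write $y=e^{-t+i\alpha}$ and let

$$d\mu=\frac{dy}{\pi(1-|y|^2)^2}=\frac{dt}{2\sinh^2t}\,\frac{d\alpha}{2\pi}\tag{4}$$

be the hyperbolic area. Fix $t_0>0$ with $e^{-t_0}>a$. Let $t_i,q_i$, for $1\le i\le J$, be the Gauss–Legendre nodes and weights on $[0,t_0]$. With $\nu_t$ the uniform probability on the ring $|y|=e^{-t}$, the layout is

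$$n_J=\mu\big|_{\{|y|\le e^{-t_0}\}}+\sum_{i=1}^J\frac{q_i}{2\sinh^2t_i}\,\nu_{t_i}.\tag{5}$$

It involves neither the rates, the conductances nor the dose. Theorem 2(a) is attained by sampling $N$ points from it, with $J\asymp\log N$.

Finally, suppose all vesicles have the same content. Call $s$ *resonant* if $g(s\log(1/\rho))$ is a polynomial in $\rho^2$.

**Theorem 4.** *Let $\gamma_1=0$ and $s>0$. If $s$ is resonant, then $\mathrm{CV}_N(\{s\})\asymp\log N/\sqrt N$. Otherwise, some layout with a continuous, compactly supported density has $\mathrm{CV}_{\rm pos}=0$, and $\mathrm{CV}_N(\{s\})\asymp1/\sqrt N$.*

With the conductances of [5], independent subunits give $g=(1-e^{-U})^2(13+14e^{-U}-3e^{-2U})$. The resonant doses are then the even integers. With equal rates, no dose is resonant.

## Discussion

In this model, free placement improves on the best uniform disk by an unbounded factor. Multiple binding plays a specific role. Over a range of doses, the requirement of two glutamates brings the CV within a logarithm of $N^{-1/2}$, whereas any positive $\gamma_1$ costs a power of $N$.

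The improvement requires receptors near the rim. If they are confined to a fixed compact part of the cleft, the current per receptor is bounded below. Theorem 3, or inequality (13) below when $\gamma_1>0$, then keeps $\max_S\mathrm{CV}_{\rm pos}$ bounded below for every PSD shape and density.

The results are asymptotic. We have not estimated the constants, so they do not give the gain for a synapse with a hundred receptors. We have also neglected receptor size and unbinding, and the thin-cleft approximation requires the outer ring to lie several cleft heights from the rim.

The sharp rates are proved only without depletion. The equalizing effect of hyperbolic area does survive in the mean-field model with depletion, where (1) is replaced by

$$U(y)=sG(x,y)-\frac{s}{N_g}\int G(y,z)\,\beta(U(z))\,dn(z),\qquad\beta(U)=\mathbb E K(U).\tag{6}$$

**Proposition 5.** *Let $\gamma_1=0$, fix $s$, and let $n$ be $A\mu$ restricted to $\{1-|y|^2\ge\delta\}$. Under (6), the mean current $\int g(U)\,dn$ varies over $|x|\le a$ by a relative amount $O(\delta\log(1/\delta))$ as $\delta\to0$, uniformly in $0<A\le N_g$.*

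The optimal rate with depletion remains open.

## 1. Appendix

### Outline of the proofs

Section 1.1 reduces the CV to two quantities, and Section 1.2 gives the constructions. The lower bound for $\gamma_1=0$ uses two analytic continuations, one in the release position (1.3) and one in the dose (1.4). Sections 1.5–1.8 prove the remaining statements.

The tools are classical. The Möbius invariance of $\rho$ and $\mu$, and the kernels $(1-\rho^2)^j$, are familiar from the Berezin transform [7]. Replacing a continuum by a few Gaussian layers is in the spirit of [8]. The facts on Legendre polynomials $L_j$ and Gauss quadrature are in [9].

We use the two-constants theorem [10] in the following form. Let $f$ be holomorphic in a plane domain, with values in a Hilbert space, so that $\log\|f\|$ is subharmonic. Suppose $\|f\|\le1$ throughout and $\|f\|\le\varepsilon\le1$ on a segment or disk in the domain. Then $\|f\|\le\varepsilon^\theta$ on any given compact subset, where $\theta>0$ depends only on these sets.

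### 1.1 Basic estimates

Let $m$ be the first index with $\gamma_m>0$. Solving the birth chain gives

$$g(U)=\gamma_4+\sum_lp_l(U)e^{-\omega_lU},\tag{7}$$

a non-empty sum with distinct $\omega_l>0$ and non-zero polynomials $p_l$. For $U>0$ we have $g'>0$, $g\asymp\min(U,1)^m$ and $Ug'\le Cg$. A non-negative variable $Z$ satisfies $\operatorname{Var}Z\ge \Pr(Z=0)\,\mathbb EZ^2$ by Cauchy–Schwarz. Hence $\gamma_me^{-\lambda_0U}g\le v\le\gamma_4g$.

Put $d(y)=1-|y|^2$ and $W_j=W_j(n)=\int d(y)^j\,dn(y)\le N$. The identity $1-\rho^2=d(x)d(y)/|1-\bar xy|^2$ gives, uniformly in $|x|\le a$,

$$G(x,y)=\tfrac12\,d(y)\,P(x,y/|y|)\,\big(1+O(d(y))\big)\qquad(|y|\to1),\tag{8}$$

where $P(x,e^{i\alpha})=d(x)/|e^{i\alpha}-x|^2$ is the Poisson kernel. For $y$ in a compact set, $G(X,y)$ is bounded below, and it is bounded above with probability at least $c$. Therefore $\mathbb Eg(sG(X,y))\asymp\mathbb Ev(sG(X,y))\asymp d(y)^m$ on $\mathbb D$, and

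$$\mathbb EF_n\asymp W_m,\qquad \mathrm{CV}^2\asymp\frac1{W_m}+\mathrm{CV}_{\rm pos}^2.\tag{9}$$

Let $\|f\|_*$ be the norm in $L^2(B)$ modulo constants, and let $\langle f\rangle=\int_B(|x|^2-b^2/2)f\,dx$. The weight has mean zero, so

$$|\langle F_n(s,\cdot)\rangle|\le C\|F_n(s,\cdot)\|_*\le C\,W_m\,\mathrm{CV}_{\rm pos}(n,s).\tag{10}$$

If the circular means of $f$ are non-decreasing and not a.e. constant, then $\langle f\rangle>0$. We use three consequences.

- For $|y|\ge b$, $\langle G(\cdot,y)\rangle=0$ by the mean value property.
- For $|y|<b$, $\langle G(\cdot,y)\rangle<0$, because the circular mean is $-\log\max(|x|,|y|)$.
- For $j\ge2$ and $|y|\ge b$, both $\langle G(\cdot,y)^j\rangle$ and $\langle P^j\rangle$ are positive. These functions are subharmonic and not harmonic in $B$.

### 1.2 Construction of reliable layouts

**From a density to $N$ receptors.** Let $\nu$ be a probability measure with $w=NW_m(\nu)\ge16$. We claim that some $N$-point layout $n$ satisfies

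$$\max_S\mathrm{CV}(n,s)^2\le C\Big(\frac1w+\max_S\mathrm{CV}_{\rm pos}(\nu,s)^2\Big).\tag{11}$$

Draw the points independently from $\nu$. Then $W_m(n)$ has mean $w$ and variance at most $w$, so $W_m(n)\ge w/2$ with probability at least $3/4$.

Let $Z=F_n-NF_\nu$. Since $g^2+(Ug')^2\le Cg$, both $Z^2$ and $(\partial_sZ)^2$ have expectation at most $Cw$ over $X$ and the points. On a fixed compact interval $S'\subset(0,\infty)$ of positive length containing $S$, we have $\max_SZ^2\le C\int_{S'}(Z^2+(\partial_sZ)^2)\,ds$. By Markov's inequality, $\max_S\mathbb E_XZ^2\le Cw$ with probability at least $1/2$. The two events intersect, and on their intersection (9) gives (11).

**The case $\gamma_1=0$.** By Möbius invariance,

$$\int g(sG(x,y))\,d\mu(y)=\int_0^\infty\frac{g(st)}{2\sinh^2t}\,dt=:I(s)$$

for every $x$. The integral is finite because $m\ge2$. For $|x|\le a$ and $y=e^{-t+i\alpha}$ with $t\le t_0$, expanding the logarithms in (2) gives

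$$G=t+2\sum_{l\ge1}\frac{|x|^l}{l}\sinh(lt)\cos\big(l(\alpha-\arg x)\big).$$

This is holomorphic in $|\operatorname{Re}t|<\log(1/a)$ and vanishes at $t=0$. So $g(sG)/(2\sinh^2t)$ is holomorphic and bounded in a fixed neighborhood of $[0,t_0]$, uniformly in $x$, $\alpha$ and $s\in S$. By Bernstein's theorem it is within $Ce^{-cJ}$ of a polynomial of degree $2J-1$ on $[0,t_0]$. Gauss quadrature has positive weights and is exact in that degree. Hence

$$|F_{n_J}(s,x)-I(s)|\le Ce^{-cJ}\qquad(|x|\le a,\ s\in S).$$

To bound the mass of $n_J$, rescale $[0,t_0]$ to $[0,1]$. Put $L(t)=L_J(1-2t)$ and $A=J(J+1)$. Then $L(0)=1$, $L'(0)=-A$ and $|L'|\le A$ on $[0,1]$. The polynomial

$$\frac{1-L(t)^2(1+2At)}{t^2}$$

has degree $2J-1$ and equals $t_i^{-2}$ at the nodes. It is at most $t^{-2}$ on $(0,1]$. It is at most $3A^2$ on $[0,1/A]$, where $L\ge1-At\ge0$. Integrating it gives $\sum q_it_i^{-2}\le4A$.

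Thus $n_J$ has mass at most $CJ^2$, while its inner part gives $W_m(n_J)\ge c$. Taking $J=\lceil C\log(1/\varepsilon)\rceil$ attains the order in Theorem 3. Taking $J=\lceil C\log N\rceil$ and normalizing, (11) gives $\mathrm{CV}_N(S)^2\le C\log^2N/N$.

**The case $\gamma_1>0$.** Use one ring $\nu_t$ with $t$ small. The ring average of $G$ is $t$, and $g(U)=g_1U+O(U^k)$. So $F_{\nu_t}=g_1st+O(t^k)$, and (11) gives $\mathrm{CV}^2\le C(1/(Nt)+t^{2k-2})$. The choice $t=N^{-1/(2k-1)}$ proves the upper bound in Theorem 2(b). Its last sentence follows from $2g_2=\lambda_0[\lambda_1(\gamma_2-\gamma_1)-\lambda_0\gamma_1]$.

### 1.3 The cost of a flat response for a polynomial kernel

**Lemma 6.** *Let $Q$ be a real polynomial with $Q(z)\asymp z^M$ on $[0,1]$, where $M\ge1$. Let $H(x)=\int Q(1-\rho(x,y)^2)\,dn(y)$. If $\|H\|_*\le\varepsilon W_M$ with $0<\varepsilon\le\frac12$, then $W_M\le CN/\log^2(1/\varepsilon)$, with $C$ depending only on $Q$ and $b$.*

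*Proof.* Since $W_M\le N$, we may assume $\varepsilon$ is small. Put $\xi=|x|^2/d(x)$, $\zeta=|y|^2/d(y)$ and $u=1+\xi+\zeta$. If $\alpha$ is the angle between $x$ and $y$, then

$$(1-\rho^2)^{-1}=(u+2\xi\zeta)-\sqrt{(u+2\xi\zeta)^2-u^2}\,\cos\alpha .$$

By Laplace's integral for Legendre polynomials, the mean of $(1-\rho^2)^j$ over $\alpha$ is

$$\kappa_j(\xi,\zeta)=u^{-j}L_{j-1}(1+2\xi\zeta/u).$$

The circular mean $R(\xi)$ of $H$ is therefore a fixed linear combination of the integrals $\int\kappa_j\,dn$ with $M\le j\le\deg Q$.

Let $\bar H\asymp W_M$ be the mean of $H$ on $B$, and let $\xi_0=b^2/(1-b^2)$. The hypothesis gives $\|R-\bar H\|_{L^2(0,\xi_0)}\le C\varepsilon\bar H$. On this interval $|\partial_\xi\kappa_j|\le C(1+\zeta)^{-j}=Cd(y)^j$, so $|R'|\le C\bar H$. The two bounds together give

$$|R-\bar H|\le C\varepsilon^{2/3}\bar H\quad\text{on }[0,\xi_0].\tag{12}$$

Now set $\xi=w^2-1$, with $w$ in the disk $\mathcal D=\{|w-w_0|<w_0\}$, where $w_0\ge1$. Put $\tau=2w_0/|w|\ge1$. In $\mathcal D$ we have $\cos(\arg w)\ge1/\tau$, so

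$$|u|=|w^2+\zeta|\ge\frac{|w|^2+\zeta}{\tau},\qquad \frac1{|u|}\le\frac{\tau^3}{w_0^2},\qquad\frac{|\xi\zeta|}{|u|^2}\le\tau^2\,\frac{1+|w|^2}{4|w|^2}\le\tau^4 .$$

The function $\kappa_j$ is $1/u$ times a homogeneous polynomial of degree $j-1$ in $1/u$ and $\xi\zeta/u^2$. Hence $R(w^2-1)$ is holomorphic in $\mathcal D$ and bounded by $CNw_0^{-2}\tau^p$, where $p=4\deg Q$.

Choose $w_0^2=C_0N/\bar H$, with the constant $C_0$ so large that $|R|\le\frac12\bar H(\tau/2)^p$ and $w_0\ge w_1:=2\sqrt{1+\xi_0}$. The function

$$f(w)=\Big(\frac w{2w_0}\Big)^p\,\frac{R(w^2-1)-\bar H}{2\bar H}$$

then satisfies $|f|\le1$ in $\mathcal D$ and $|f(w_0)|\ge2^{-p-2}$.

By (12), $|f|\le C\varepsilon^{2/3}$ on $[1,\sqrt{1+\xi_0}]$. The two-constants theorem in the fixed disk $\{|w-w_1|<w_1\}\subset\mathcal D$ gives $|f|\le\varepsilon^\theta$ on $|w-1|\le\frac12$, with $\theta$ independent of $w_0$. The Green function of $\mathcal D$ with pole $1$ is

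$$\log\frac{|(w_0-1)w+w_0|}{w_0|w-1|}.$$

It is at most $\log5$ on $|w-1|=\frac12$ and at least $1/w_0$ at $w_0$. The maximum principle between the two circles yields

$$-(p+2)\log2\le\log|f(w_0)|\le-\frac{\theta\log(1/\varepsilon)}{w_0\log5}.$$

Thus $\log^2(1/\varepsilon)\le Cw_0^2\le CN/W_M$. ∎

### 1.4 The lower bound when at least two glutamates are needed

Let $m\ge2$ and suppose $\mathrm{CV}_{\rm pos}(n,s)\le\varepsilon\le\frac12$ on $[s_1,s_2]$. We show that $W_m\le CN/\log^2(1/\varepsilon)$, and may again assume $\varepsilon$ is small. The exponent $\theta>0$ may decrease from line to line.

**Complex doses.** Let $f$ be entire, with

$$|f(z)|\le C|z|^m(1+|z|)^Ce^{\Lambda\max(0,-\operatorname{Re}z)}.$$

For $s$ in a compact subset of $\{\operatorname{Re}s>-1/\Lambda\}$ we have $\|f(sG(\cdot,y))\|_{L^2(B)}\le Cd(y)^m$. Near the rim this follows from (8). Elsewhere, $e^G\le2/|x-y|$ bounds $|f(sG)|$ by $C|x-y|^{-\sigma}$ with $\sigma<1$. Hence $s\mapsto\int f(sG(\cdot,y))\,dn(y)$ is holomorphic in this half-plane, with values in $L^2(B)$, and is locally bounded by $CW_m$.

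By (7), this applies to $f=g$. By (10) and the two-constants theorem, $\|F_n(s,\cdot)\|_*\le C\varepsilon^\theta W_m$ on a fixed disk $|s|\le r$. With $Z_j(x)=\int G(x,y)^j\,dn(y)$, Cauchy's inequality gives

$$|g_j|\,\|Z_j\|_*\le C\varepsilon^\theta W_m\,r^{-j}.$$

**Changing the kernel.** By (7), $j!\,g_j=\sum_l\tilde p_l(j)(-\omega_l)^j$ for $j\ge1$, with non-zero polynomials $\tilde p_l$. The largest rate $\omega$ dominates. So there is a fixed $M\ge m$ with $j!\,|g_j|\ge c\,\omega^j$ for all $j\ge M$.

The Taylor coefficients of $(1-e^{-z})^M$ vanish for $j<M$ and are bounded in modulus by $M^j/j!$. Put $\Phi(s)=\int(1-e^{-sG})^M\,dn$. For $|s|\le\min(1,\omega r)/(2M)$ we obtain

$$\|\Phi(s)\|_*\le C\varepsilon^\theta W_m\sum_{j\ge M}\Big(\frac{M|s|}{\omega r}\Big)^j\le C\varepsilon^\theta W_m .$$

The function $\Phi$ is holomorphic and locally bounded by $CW_m$ in $\operatorname{Re}s>-1/M$. The two-constants theorem carries the estimate to $s=2$:

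$$\Big\|\int(1-\rho^2)^M\,dn\Big\|_*\le C\varepsilon^\theta W_m .$$

**Comparing $W_M$ with $W_m$.** By (8), as $|y|\to1$,

$$\langle g(s_1G(\cdot,y))\rangle=g_m(s_1/2)^m\,d(y)^m\big(\langle P^m\rangle+o(1)\big).$$

Here $g_m>0$, and $\langle P^m\rangle>0$ because $m\ge2$. The left side is bounded on $\mathbb D$, so it is at least $c\,d(y)^m-C\,d(y)^M$ everywhere. Integrating and using (10) gives $cW_m-CW_M\le C\varepsilon W_m$. Thus $W_M\ge cW_m$ for small $\varepsilon$.

Lemma 6 with $Q=z^M$ now gives $W_m\le CN/\log^2(1/\varepsilon)$. With (9), this completes Theorem 3.

For Theorem 2(a), take $\varepsilon=\max_S\mathrm{CV}(n,s)$. There is nothing to prove if $\varepsilon\ge N^{-1/4}$. Otherwise (9) gives

$$\varepsilon^2\ge \frac c{W_m}\ge \frac{c\log^2(1/\varepsilon)}N\ge \frac{c\log^2N}N.\qquad∎$$

### 1.5 The lower bound when one glutamate suffices

Let $m=1$. We claim that every layout satisfies

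$$\max_{s\in S}|\langle F_n(s,\cdot)\rangle|\ge c\,W_k.\tag{13}$$

For $|y|=r<1$, put $\Psi(s,r)=\langle g(sG(\cdot,y))\rangle/d(y)^k$. The linear term of $g$ contributes nothing when $r\ge b$. So by (8), as $r\to1$,

$$\Psi(s,r)\to\Psi(s,1):=g_k(s/2)^k\langle P^k\rangle,$$

locally uniformly in complex $s$. For $s>0$, $\Psi$ is continuous in $r\in[0,1]$. By the estimate for complex doses in Section 1.4, which also holds for $m=1$, $\Psi$ is holomorphic in a half-plane $\operatorname{Re}s>-1/\Lambda$. It is locally bounded there, uniformly in $r$.

The ratio $\langle F_n(s,\cdot)\rangle/W_k$ is the integral of $\Psi(s,\cdot)$ against a probability measure on $[0,1]$ that does not depend on $s$. If (13) fails, a weak limit $\nu$ of these measures has $\int\Psi(s,r)\,d\nu(r)=0$ on $S$, and hence in the whole half-plane.

The coefficient of $s$ in $\Psi$ is negative for $r<b$ and zero for $r\ge b$. Therefore $\nu([0,b))=0$. On $[b,1]$, the coefficient of $s^k$ is $g_k$ times a strictly positive function, so its integral cannot vanish. This contradiction proves (13).

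Hölder's inequality gives $W_k\ge W_1^k/N^{k-1}$. By (9), (10) and (13),

$$\max_S\mathrm{CV}^2\ge c\Big(\frac1{W_1}+\Big(\frac{W_1}N\Big)^{2k-2}\Big)\ge c\,N^{-(2k-2)/(2k-1)}.$$

This completes Theorem 2. ∎

### 1.6 A single dose

If $s$ is resonant, then $g(sG)=Q(1-\rho^2)$ for a polynomial $Q(z)\asymp z^m$. Lemma 6 applies directly through (10), and the end of Section 1.4 gives the lower bound. Section 1.2 gives the upper bound.

Let $s$ be non-resonant. The bound $\mathrm{CV}\ge c/\sqrt N$ follows from (9). By (11), it remains to construct a layout with $\mathrm{CV}_{\rm pos}=0$. Put $Tf(x)=\int g(sG(x,y))f(y)\,d\mu(y)$.

**An approximate inverse.** By (7), $g(sG)-\gamma_4$ is a finite combination of terms $\rho^\sigma\log^j\rho$ with $\sigma>0$. Terms with $\sigma$ an even integer and $j=0$ are smooth. By non-resonance some other term occurs. Among the other terms choose the least $\sigma$, and for it the largest $j$.

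Away from the origin, the planar Fourier transform of $|z|^\sigma$ is

$$\frac{2^{\sigma+2}\pi\,\Gamma(1+\sigma/2)}{\Gamma(-\sigma/2)}\,|\eta|^{-2-\sigma}.$$

For $\sigma>0$ the coefficient vanishes only at even integers, and these zeros are simple. Differentiating in $\sigma$ gives the transforms of the logarithmic terms. Also, $\rho$ is $|x-y|$ times a smooth positive function. So $T$ is a pseudodifferential operator with symbol

$$p(x,\eta)=e(x)\,|\eta|^{-2-\sigma}(\log|\eta|)^{j'}(1+o(1)),\qquad e(x)\ne0,$$

where $j'=j-1$ if $\sigma$ is an even integer and $j'=j$ otherwise. The same expansion gives, for all multi-indices $\alpha,\alpha'$, the bound $|\partial_\eta^\alpha\partial_x^{\alpha'}p|\le C|p|\,|\eta|^{-|\alpha|}$ for large $\eta$, locally uniformly in $x$.

An operator with these derivative bounds and with $|p|\ge c|\eta|^{-2-\sigma}$ has a properly supported parametrix $\mathcal E$ of order $2+\sigma$. That is, $T\mathcal E-\mathrm{Id}$ has a smooth kernel [11, Theorem 5.1].

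**An exact correction.** Let $\mathcal H$ be the real Sobolev space $H^\ell(\{|x|<a\})$, with an integer $\ell>\sigma+3$. Extend functions in $\mathcal H$ to a fixed compact support in $\mathbb D$, apply $\mathcal E$, and take the real part. This defines a bounded map $\mathcal R_0$ from $\mathcal H$ to continuous functions supported in a fixed compact set. On $\mathcal H$, the operator $T\mathcal R_0$ is the identity plus a compact operator. Its range $V$ is therefore closed and of finite codimension.

It follows that $Y=V+T(C_c^\infty(\mathbb D))$ is closed in $\mathcal H$, and is obtained from $V$ by adding finitely many vectors $T\varphi_i$. So $T$ has a bounded right inverse $\mathcal R$ on $Y$, with values in the continuous functions supported in one compact set $\mathcal K\subset\mathbb D$.

Take $\chi_i\in C_c^\infty(\mathbb D)$ with $0\le\chi_i\le1$ and $\chi_i=1$ on $|y|\le1-1/i$. Near the rim, $g(sG)$ and all its $x$-derivatives are $O(d(y)^2)$, which is $\mu$-integrable. Hence $T\chi_i\to I(s)$ in $\mathcal H$, and the constant $I(s)$ lies in $Y$. Set

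$$f_i=\chi_i+\mathcal R\big(I(s)-T\chi_i\big).$$

Then $Tf_i=I(s)$ on $|x|\le a$. The correction is supported in $\mathcal K$ and tends uniformly to zero, so $f_i\ge0$ for large $i$. The layout $f_i\,d\mu$ proves Theorem 4. ∎

### 1.7 Centered disks

For $0<L\le1$, let $F_L$ be the mean current of the uniform probability on $\{|y|<L\}$. Put $F_0(x)=g(s\log(1/|x|))$.

Since $g'>0$, the function $g(sG(x,\cdot))$ is a mixture, with positive density in $r\in(0,1)$, of the indicators of the sets $\{\rho(x,\cdot)<r\}$. Each such set is a Euclidean disk, with center and radius

$$\frac{(1-r^2)\,x}{1-r^2|x|^2}\qquad\text{and}\qquad\frac{r\,(1-|x|^2)}{1-r^2|x|^2}.$$

As $|x|$ grows, the center moves outward and the radius shrinks. The area shared with $\{|y|<L\}$ is thus non-increasing in $|x|$. For $r<L$ it is strictly smaller at $x\ne0$ than at $x=0$.

Hence $\langle F_L\rangle<0$, and the same holds for $L=0$. By continuity, $\langle F_L\rangle\le-c$ on $[0,1]$. A radial non-increasing density is a mixture of uniform disks, so $|\langle F_n\rangle|\ge cN\ge cW_m$. Inequality (10) gives Proposition 1. ∎

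### 1.8 Depletion

Extend $\beta$ by zero to $U<0$. It is bounded, Lipschitz and non-decreasing. Schauder's theorem gives a solution of (6) with $sG-U$ continuous on $\overline{\mathbb D}$. The maximum principle gives uniqueness and $0\le U\le sG$.

Move the release point to $0$ by a Möbius map. This preserves (6) and $\mu$. For $|x|\le a$, the image of the receptor region contains $\mathcal O=\{d>C\delta\}$.

Let $U,U'$ be the exposures obtained in this way from two release points. Outside $\mathcal O$ we have $|U-U'|\le sG(0,\cdot)\le C\delta$. Inside, the Laplacian of $U-U'$ is a positive multiple of $\beta(U)-\beta(U')$, so the maximum principle gives the same bound. Since $g'(U)\le C\min(U,1)$ when $m\ge2$, the two currents differ by at most

$$CA\Big(\delta\int_{\mathcal O}d(y)\,d\mu+\int_{\mathbb D\setminus\mathcal O}d(y)^2\,d\mu\Big)\le CA\,\delta\log(1/\delta).$$

Finally, $\beta(U(z))\le Cd(z)$, while $\int d(z)^2\,d\mu(z)$ and $\int G(y,z)^2\,d\mu(z)$ are finite constants. Cauchy–Schwarz in (6), with $A\le N_g$, gives $U\ge sG(0,\cdot)-C$. So $U\ge1$ on a fixed neighborhood of $0$, and the current is at least $cA$. This proves Proposition 5. ∎
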